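# Generalization in Deep Learning: An Elementary Proof of the Squared-Loss Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the main result of Kawaguchi, Kaelbling, and Bengio: an exact formula for the squared-loss generalization gap of a deep ReLU network, and the resulting high-probability bound. The original argument relies on the matrix Bernstein inequality, and through it on Lieb's concavity theorem. We replace this machinery by completing one square, with no added hypothesis and without the Golden–Thompson inequality. We also show that two misprints in the original bound must be corrected, and discuss the limits of our argument.

## 1 Introduction

Deep networks can fit random labels and yet predict well on natural data (Zhang et al., 2017). To study this phenomenon, Kawaguchi, Kaelbling, and Bengio (2017), henceforth KKB, analyze the generalization gap through the learned weights along the paths of a network. Their main result concerns the squared loss and has two forms. The *deterministic* form (KKB, Section 5.2) is an identity for every distribution and dataset. The *probabilistic* form (KKB, Section 5.3.2) turns the identity into an explicit bound for networks trained in two phases.

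We prove both forms from first principles. The deterministic form is the expansion of a square, and there we only shorten the original calculation. The difficulty lies in the probabilistic form, which requires control of the largest eigenvalue of a random matrix. KKB import this control from a result based on deep matrix analysis. Our contribution is an elementary proof of that step, which also lowers a coefficient in their bound from $2/3$ to $1/2$.

Section 2 reviews the known approaches, and Section 3 presents the inequality that replaces them. Section 4 applies it to neural networks. Complete proofs are given in the appendix and invoke no cited result.

## 2 Background

Let $(x,y)$ have distribution $\mathbb P$, with $y\in\mathbb R^{d_y}$ and finite second moments, so that the quantities below are defined. Let $S=\{(x_i,y_i)\}_{i=1}^m$ be a dataset. The expected and empirical risks of a model $f$ are
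$$
\mathcal R[f]=\mathbb E\|f(x)-y\|_2^2,\qquad \mathcal R_S[f]=\frac1m\sum_{i=1}^m\|f(x_i)-y_i\|_2^2 .
$$
For real symmetric matrices, $M\preceq N$ means that $N-M$ is positive semidefinite. In that case $\operatorname{tr}(Me^A)\le\operatorname{tr}(Ne^A)$ for every symmetric $A$.

Following Ahlswede and Winter (2002), one controls the largest eigenvalue of a random sum through the trace of its exponential. The obstacle is that $e^{A+X}\ne e^Ae^X$ in general. Several approaches overcome it.

The *concavity* approach is the one on which KKB rely (Tropp, 2012, Theorem 1.4; see also Tropp, 2026a). It combines the operator monotonicity of the logarithm with the theorem of Lieb (1973) that $M\mapsto\operatorname{tr}\exp(A+\log M)$ is concave.

The *Golden–Thompson* approach uses $\operatorname{tr}e^{A+X}\le\operatorname{tr}(e^Ae^X)$ (Ahlswede and Winter, 2002; Gross, 2011; Recht, 2011). It suffices for identically distributed summands, and it is the simplest earlier route to KKB's bound that we know. Its cost is the proof of the Golden–Thompson inequality. The classical proof establishes a trace inequality for long matrix products, iterates it, and passes to a limit with the Lie product formula (see Oliveira, 2010, Section 5). Other proofs use pinching of tensor powers (Sutter et al., 2017), or a truncation argument followed by an integral representation (Kumar and Meka, 2026).

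The *Laplace representation* approach bounds the second-order Taylor remainder of $t\mapsto\operatorname{tr}e^{A+tX}$ (Tropp, 2026b). It rests on the solution of the BMV conjecture by Stahl (2013).

The *exchangeable pairs* approach avoids these tools by means of mean value trace inequalities (Mackey et al., 2014; Paulin et al., 2013), and it is the closest to ours. However, the Bernstein inequality of Mackey et al. (2014, Corollary 5.2) assumes a two-sided bound on the summands and has a larger variance constant. KKB bound only the largest eigenvalue of each summand, so that result does not recover their theorem.

## 3 Concentration via completing a square

For concentration, it is enough to compare $e^{A+X}$ with $e^A$ times a quadratic polynomial in $X$.

**Lemma 1.** *Let $A$ and $X$ be real symmetric matrices with $X\preceq cI$, where $0\le c<2$. Then*
$$
\operatorname{tr}e^{A+X}\le\operatorname{tr}\left[e^A\left(I+X+\frac{X^2}{2-c}\right)\right].
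$$

*Proof idea.* Let $D=e^{A+X}-e^A$. In suitable bases, each entry of $D$ is a positive multiple of the corresponding entry of $X$. The scalar inequality $2hx-x^2\le h^2$ then gives, for every symmetric $H$,
$$
\operatorname{tr}\big[(4H-H^2-2X)D\big]\le2\operatorname{tr}(H^2e^A).\tag{1}
$$
We choose $H$ so that $4H-H^2$ is a multiple of $X$, and integrate. The full proof is in Appendix B1. $\square$

The statement of Lemma 1 is a familiar consequence of the Golden–Thompson inequality; our point is its direct proof. Inequality (1) is a variant of the exponential mean value trace inequality of Paulin et al. (2013, Lemma 3.2), and it uses their comparison of logarithmic and arithmetic means. Computing in two eigenbases is the standard device behind Klein's inequality (see Carlen, 2010). To our knowledge, the new step is the choice of $H$. It removes the weight $e^{A+X}$ from the quadratic term, and it needs no lower bound on $X$.

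The usual Chernoff argument (Ahlswede and Winter, 2002; Boucheron et al., 2013, Chapter 2) now gives the following proposition. Define
$$
b_n(C,\gamma,r)=\frac{C\ln r}{2n}+\sqrt{\frac{2\gamma^2\ln r}{n}} .
$$

**Proposition 2.** *Let $X_1,\dots,X_n$ be independent random symmetric $d\times d$ matrices with $\mathbb EX_i=0$, $\mathbb EX_i^2\preceq\gamma^2I$, and $X_i\preceq CI$ almost surely. For any $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\lambda_{\max}\Big(\frac1n\sum_{i=1}^nX_i\Big)\le b_n(C,\gamma,d/\delta).
$$

## 4 Direct analyses of the generalization gap

### 4.1 Networks as sums over paths

Consider a network on a directed acyclic graph, with ReLU and max-pooling units and linear outputs. Each non-input unit computes a sum, over its incoming edges, of a gate in $\{0,1\}$ times a weight times the incoming value. A ReLU unit opens all its gates when its pre-activation is positive, and closes them otherwise. A pooling unit has unit weights and opens the gate of one maximizer. An output unit keeps all its gates open.

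By induction along a topological order, the value of a unit is a sum over the paths reaching it. Each path contributes the product of its input, its gates, and its weights. Hence the $k$-th output is
$$
f_k(x)=z(x)^\top\bar w_k,\qquad z(x),\bar w_k\in\mathbb R^{d_z}.\tag{2}
$$
Here the coordinates are indexed by the paths from an input to a unit that feeds an output. A coordinate of $z(x)$ is the input of the path times its gates. A coordinate of $\bar w_k$ is the product of the weights on the path and on the final edge to output $k$, and is zero if that edge is absent. This is KKB's path representation, and it is all that we use about the network.

### 4.2 Exact formula for every pair $(\mathbb P,S)$

Fix the parameters of the network, which may depend on $S$ in any way. Let $\Delta g=\mathbb E\,g(x,y)-\frac1m\sum_i g(x_i,y_i)$, and set
$$
G=\Delta(zz^\top),\qquad v_k=-\Delta(y_kz),\qquad c_y=\Delta\|y\|_2^2 .
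$$
KKB write $v$ for $v_k$.

**Theorem 3** (KKB, deterministic form). *Let $(u_j)$ be an orthonormal eigenbasis of $G$, with eigenvalues $(\lambda_j)$. Let $\theta^{(1)}_{k,j}$ and $\theta^{(2)}_k$ be the angles that $\bar w_k$ makes with $u_j$ and $v_k$, chosen arbitrarily when a vector is zero. Then*
$$
\begin{aligned}
\mathcal R[f]-\mathcal R_S[f]-c_y
&=\sum_{k=1}^{d_y}\Big(2\|v_k\|_2\|\bar w_k\|_2\cos\theta^{(2)}_k+\|\bar w_k\|_2^2\sum_j\lambda_j\cos^2\theta^{(1)}_{k,j}\Big)\\
&\le\sum_{k=1}^{d_y}\Big(2\|v_k\|_2\|\bar w_k\|_2+\lambda_{\max}(G)\|\bar w_k\|_2^2\Big).
\end{aligned}
$$

### 4.3 Probabilistic bound for two-phase training

KKB's procedure first trains on the initial $\alpha m$ examples, denoted by $S_{\alpha m}$. It then freezes the map $x\mapsto z(x)$ and trains the weights $\bar w_k$ in (2) on all of $S$. Let $S'=S\setminus S_{\alpha m}$ and $m_\sigma=(1-\alpha)m$. For $(x_i,y_i)\in S'$, write $z_i=z(x_i)$ and
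$$
G^{(i)}=\mathbb E[zz^\top]-z_iz_i^\top,\qquad
V^{(i)}_{kj}=y_{ik}z_{ij}-\mathbb E[y_k\,z(x)_j],\qquad
c^{(i)}_y=\mathbb E\|y\|_2^2-\|y_i\|_2^2 .
$$
All expectations are taken with the frozen map held fixed. The following assumption is that of KKB.

**Assumption 1.** For all $i,k,j$, with the first bound in each line holding almost surely:

- $\lambda_{\max}(G^{(i)})\le C_{zz}$ and $\|\mathbb E[(G^{(i)})^2]\|_2\le\gamma_{zz}^2$;
- $|V^{(i)}_{kj}|\le C_{yz}$ and $\mathbb E[(V^{(i)}_{kj})^2]\le\gamma_{yz}^2$;
- $|c_y^{(i)}|\le C_y$ and $\mathbb E[(c_y^{(i)})^2]\le\gamma_y^2$.

**Theorem 4** (KKB, probabilistic form). *Let $S'$ consist of i.i.d. draws from $\mathbb P$, independent of the first phase. Fix an outcome of the first phase for which Assumption 1 holds. For any $\delta\in(0,1)$, with probability at least $1-\delta$, every model of the form (2), and in particular the learned model, satisfies*
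$$
\mathcal R[f]-\mathcal R_{S'}[f]\le\beta_1\sum_{k=1}^{d_y}\|\bar w_k\|_2^2+2\beta_2\sum_{k=1}^{d_y}\|\bar w_k\|_1+\beta_3,
$$
*where*
$$
\beta_1=b_{m_\sigma}\!\Big(C_{zz},\gamma_{zz},\frac{3d_z}{\delta}\Big),\quad
\beta_2=b_{m_\sigma}\!\Big(C_{yz},\gamma_{yz},\frac{6d_yd_z}{\delta}\Big),\quad
\beta_3=b_{m_\sigma}\!\Big(C_y,\gamma_y,\frac3\delta\Big).
$$

### 4.4 Consistency with the original statement

In each $\beta$, KKB have $2C/(3m_\sigma)$ where Theorem 4 has the smaller $C/(2m_\sigma)$. Apart from this, and from their labeling of $\beta_3$ as a second $\beta_2$, there are two differences.

1. Their statement attaches $\beta_1$ to $\|\bar w_k\|_1$ and $\beta_2$ to $\|\bar w_k\|_2^2$. Their proof pairs the norms as we do.
2. Their $\beta_2$ omits the factor $2$ under the square root, although the Bernstein inequality that they invoke contains it.

Appendix A1 shows that the statement is false as printed, and that it remains false after the first correction if the factor $2$ is replaced by any smaller constant. Theorem 4 thus contains the full result that the original argument establishes.

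## 5 Discussions and open problems

The only structural fact about matrices in our proof is the spectral theorem. Beyond it, Lemma 1 uses the convexity of the scalar exponential, one square, one quadratic equation, and one integration. It needs no matrix concavity or operator monotonicity theorem, no inequality for long products, and no product formula. Proposition 2 then handles all three error terms, so no separate scalar Bernstein inequality is required.

The simplification has limits. We claim no new idea for Theorem 3, and we do not treat KKB's separate margin bound for classification. Also, Proposition 2 uses a common variance bound for the summands. This loses nothing in the i.i.d. setting of Theorem 4, but for general independent sums Tropp (2012) obtains the better parameter $\|\sum_i\mathbb EX_i^2\|_2$.

**Open Problem 1.** Derive the one-sided matrix Bernstein inequality with variance parameter $\|\sum_i\mathbb EX_i^2\|_2$ and its usual constants from (1), by a comparably short argument.

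## A Appendix: Additional discussions

### A1 Necessity of the two corrections

Take the one-edge network $f(x)=wx$, with $x\equiv1$ and $y$ uniform on $\{-1,1\}$. Then $z\equiv1$, and Assumption 1 holds with $C_{yz}=\gamma_{yz}=1$ and all other constants zero. Hence $\beta_1=\beta_3=0$.

Let $m=2n$ with $n$ even, let $\alpha=1/2$, and fix a first half whose labels sum to zero. Let $\bar y$ be the mean label in $S'$. Minimizing the training loss on $S$ gives $w=\bar y/2$, so
$$
\mathcal R[f]-\mathcal R_{S'}[f]=2w\bar y=\bar y^2 .
$$
For $0<\kappa<2$, put
$$
\beta=\frac{2\ln(6/\delta)}{3n}+\sqrt{\frac{\kappa\ln(6/\delta)}{n}} .
$$
The printed $\beta_2$ is the case $\kappa=1$.

With the norms as printed, the claimed bound is $\bar y^2\le\beta\bar y^2/2$. It fails whenever $\beta<2$ and $\bar y\ne0$, and so with probability tending to one as $n\to\infty$.

With the norms exchanged, the claimed bound is $\bar y^2\le\beta|\bar y|$. By the central limit theorem, its failure probability tends to $\Pr\big(|g|>\sqrt{\kappa\ln(6/\delta)}\big)$, where $g$ is standard normal. This limit equals $\delta^{\kappa/2+o(1)}$ as $\delta\to0$, which exceeds $\delta$ for small $\delta$.

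### A2 Linear models

KKB's introductory Theorem 1 also has a shorter proof. Let $\Phi\in\mathbb R^{m\times n}$ and $\Phi_{\rm test}$ be the training and test feature matrices, and let $M$ be obtained by stacking them. The theorem makes two assertions.

The first is that any labels $Y$ can be fitted when $\operatorname{rank}\Phi=m$. For this, take $w=\Phi^\top(\Phi\Phi^\top)^{-1}Y$.

The second assumes that $\operatorname{rank}M<n$ and that some $w^*$ fits the training and test labels. It asserts that, for any $\epsilon,\delta\ge0$, some $w$ has both residuals at most $\epsilon$ in Frobenius norm, while $\|w\|_F\ge\delta$ and $\|w-w^*\|_F\ge\delta$. Choose $N$ with $MN=0$ and $\|N\|_F=1$, and take $w=w^*+(\delta+\|w^*\|_F)N$. Both residuals vanish, and both norm bounds follow from the triangle inequality. This also proves their corollary for $n\le m$.

## B Appendix: Proofs

### B1 Proof of Lemma 1

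Let $B=A+X$ and $D=e^B-e^A$. Take orthonormal eigenbases with $Ap_i=a_ip_i$ and $Bq_j=b_jq_j$, and write $M_{ij}=p_i^\top Mq_j$. For symmetric $M$ and $N$, we have $\operatorname{tr}(MN)=\sum_{i,j}M_{ij}N_{ij}$.

Since $X_{ij}=(b_j-a_i)\,p_i^\top q_j$ and $D_{ij}=(e^{b_j}-e^{a_i})\,p_i^\top q_j$,
$$
D_{ij}=\mu_{ij}X_{ij},\qquad\text{where}\quad 0<\mu_{ij}:=\int_0^1e^{(1-s)a_i+sb_j}\,ds\le\frac{e^{a_i}+e^{b_j}}2
$$
by convexity. Thus, for every symmetric $H$,
$$
\operatorname{tr}[(4H-2X)D]=\sum_{i,j}2\mu_{ij}\big(2H_{ij}X_{ij}-X_{ij}^2\big)\le\sum_{i,j}(e^{a_i}+e^{b_j})H_{ij}^2=\operatorname{tr}[H^2(e^A+e^B)].
$$
The last equality uses $\sum_jH_{ij}^2=p_i^\top H^2p_i$ and $\sum_iH_{ij}^2=q_j^\top H^2q_j$. Subtracting $\operatorname{tr}(H^2D)$ from both sides gives (1).

Now choose
$$
H=2I-\sqrt{4I-(4-c)X},\qquad\text{so that}\qquad 4H-H^2=(4-c)X .
$$
Each eigenvalue $x\le c$ of $X$ satisfies $4-(4-c)x\ge(2-c)^2$. Hence the root exists, and the corresponding eigenvalue $h$ of $H$ is at most $c$. From $h(4-h)=(4-c)x$ and $4-h\ge4-c$, we get $|h|\le|x|$. As $H$ and $X$ share an eigenbasis, $H^2\preceq X^2$. Therefore (1) yields
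$$
(2-c)\operatorname{tr}\big[X(e^{A+X}-e^A)\big]\le2\operatorname{tr}(X^2e^A).
$$

For $0<t\le1$, this applies to $tX\preceq cI$ and gives
$$
\frac{d}{dt}\operatorname{tr}e^{A+tX}=\operatorname{tr}(Xe^{A+tX})\le\operatorname{tr}(Xe^A)+\frac{2t}{2-c}\operatorname{tr}(X^2e^A).
$$
The equality follows from the exponential series and the cyclicity of the trace. Integrating over $[0,1]$ proves the lemma. $\blacksquare$

### B2 Proof of Proposition 2

Centering forces $C\ge0$. We may assume $\gamma>0$, since otherwise every $X_i$ vanishes almost surely. For $s>0$, let $\tau=1/(s+C/2)$, so that $2-\tau C=2\tau s>0$. Put $A_i=\tau(X_1+\dots+X_i)$, with $A_0=0$.

Apply Lemma 1 to $A_{i-1}$ and $\tau X_i$, with $c=\tau C$. By independence, the linear term has expectation zero, and
$$
\mathbb E\operatorname{tr}e^{A_i}\le\Big(1+\frac{\tau\gamma^2}{2s}\Big)\,\mathbb E\operatorname{tr}e^{A_{i-1}} .
$$
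Hence $\mathbb Ee^{\lambda_{\max}(A_n)}\le\mathbb E\operatorname{tr}e^{A_n}\le d\,e^{n\tau\gamma^2/(2s)}$. By Markov's inequality, with probability at least $1-\delta$,
$$
\lambda_{\max}\Big(\frac1n\sum_iX_i\Big)=\frac{\lambda_{\max}(A_n)}{n\tau}\le\Big(\frac C2+s\Big)\frac{\ln(d/\delta)}n+\frac{\gamma^2}{2s}.
$$
Taking $s=\sqrt{n\gamma^2/(2\ln(d/\delta))}$ gives the claim. $\blacksquare$

### B3 Proof of Theorem 3

Apply the linear map $\Delta$ to $\sum_k(z^\top\bar w_k-y_k)^2$ to obtain
$$
\mathcal R[f]-\mathcal R_S[f]=c_y+\sum_k\big(2v_k^\top\bar w_k+\bar w_k^\top G\bar w_k\big).\tag{B.1}
$$
This is the stated equality, because the coordinates of $\bar w_k$ in the basis $(u_j)$ are $\|\bar w_k\|_2\cos\theta^{(1)}_{k,j}$. The inequality follows because $\cos\theta_k^{(2)}\le1$, and $\sum_j\cos^2\theta^{(1)}_{k,j}=1$ whenever $\bar w_k\neq0$. $\blacksquare$

### B4 Proof of Theorem 4

Condition on the first phase, and use (B.1) with $S'$ in place of $S$. Then $G$, $(v_k)_j$, and $c_y$ are the averages over $i$ of $G^{(i)}$, $V^{(i)}_{kj}$, and $c_y^{(i)}$. Each of these sequences is centered and independent over $i$.

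By Assumption 1, Proposition 2 applies, with failure probability $\delta/3$, to each of the following:

- the matrices $G^{(i)}$, of dimension $d_z$;
- the diagonal matrices with entries $V^{(i)}_{kj}$ and $-V^{(i)}_{kj}$ over all $k,j$, of dimension $2d_yd_z$;
- the scalars $c_y^{(i)}$, of dimension $1$.

Thus, with probability at least $1-\delta$,
$$
\lambda_{\max}(G)\le\beta_1,\qquad\max_k\|v_k\|_\infty\le\beta_2,\qquad c_y\le\beta_3 .
$$
On this event, $\bar w_k^\top G\bar w_k\le\beta_1\|\bar w_k\|_2^2$ and $v_k^\top\bar w_k\le\beta_2\|\bar w_k\|_1$ for all choices of $\bar w_k$. Substituting into (B.1) proves the theorem. $\blacksquare$
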